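# STRONG LOCAL MINIMIZERS UNDER STATE CONSTRAINTS: A SHORT PROOF OF THE FRANKOWSKA–OSMOLOVSKII SECOND-ORDER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the second-order necessary condition for a strong local minimum due to Frankowska and Osmolovskii. The problem is theirs: an autonomous Mayer problem with $C^2$ data, a fixed initial state, an arbitrary compact control set, and finitely many state and final-point inequalities. The class of critical directions and the conclusion are also unchanged. Variations of the control are allowed to leave the control set at the price of a distance penalty, and an elementary feedback rule turns their convex combinations into trajectories. One separation then yields both the minimum principle and the second-order inequality. The proof invokes no set-valued derivative, relaxation theorem, measurable selection theorem or variational principle.

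**Key words.** Optimal control, state constraints, strong local minimum, second-order necessary conditions, exact penalty, extremal shift.

**AMS subject classifications.** Primary 49K15; Secondary 34H05.

## 1. Introduction

We study the following control problem in Mayer form:

$$\text{minimize}\quad g_0(x(1)) \tag{1.1}$$

$$g_i(x(1))\le 0,\quad i=1,\dots,k, \tag{1.2}$$

$$\dot x(t)=f(x(t),u(t)),\quad u(t)\in U\quad\text{a.e. in }[0,1],\qquad x(0)=x_0, \tag{1.3}$$

$$\Phi_j(x(t))\le 0,\quad t\in[0,1],\quad j=1,\dots,q. \tag{1.4}$$

The maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $g_i,\Phi_j:\mathbb R^n\to\mathbb R$ are of class $C^2$. The set $U\subset\mathbb R^m$ is nonempty and compact, with no further structure.

First-order conditions under the constraints (1.4) originate with Gamkrelidze [9] and with Dubovitskii and Milyutin [4]. Second-order conditions for measurable optimal controls and general control sets came much later. Páles and Zeidan [13] obtained one from changes of time, and Hoehener [10] used second-order tangents to $U$ to treat weak minima.

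Frankowska and Osmolovskii [7, Theorem 3.3] proved a condition for strong minima of (1.1)–(1.4) which needs no constraint qualification. To each critical direction satisfying certain regularity conditions (see Section 3), it assigns multipliers for which the pointwise minimum principle and a second-order inequality both hold. This is the theorem proved below.

The proof in [7] uses the first and second derivatives of the set-valued map $x\mapsto\operatorname{co}f(x,U)$. It obtains comparison trajectories from the second-order variational inclusion of [6, Theorem 3.3] and two lemmas of [8]. Convexity comes from the relaxation and measurable selection theorems. The multipliers come from a theorem of the alternative which rests on four lemmas of convex analysis. The final passage to pointwise conditions is again taken from [8].

The closest later work is that of Ioffe [11], who obtains a stronger condition for a problem with more general endpoint constraints. He reduces subproblems generated by finitely many controls to unconstrained nonsmooth Bolza problems, using Ekeland's principle, relaxation and a metric regularity estimate. His extension is not reproved here. Related second-order arguments for endpoint constraints, based on mixing controls, appear in [1, 3].

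Our proof rests on two changes to the argument of [7].

*The second-order variation of the control is unconstrained.* In [7], the function $v$ in $\bar u+hu+h^2v$ must be a selection of the second-order tangent sets to $U$, and it need not even be integrable. We let $v$ be any measurable function with finitely many values, and charge it the asymptotic distance from $\bar u+hu+h^2v$ to $U$, divided by $h^2$. All Taylor expansions then become uniform in time. Minimizing under the integral sign only requires choosing the least of finitely many numbers. The tangent sets return in the last step, as the zero sets of the penalty.

*Comparison trajectories are built by feedback.* We write down the desired curve $\bar x+hy+h^2w$ and steer the system towards it with a piecewise constant control. The error is bounded by a distance to the convex hull of the velocities. This one estimate handles convex combinations of variations, large changes of the control, and the return of the control to $U$.

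Apart from basic calculus, ordinary differential equations and integration theory, we use only the Hahn–Banach and Riesz theorems. The first-order minimum principle is not assumed.

The individual devices have known sources. The feedback is the extremal shift rule of Krasovskii and Subbotin [12]. The estimate it gives is usually derived from Filippov's theorem [5] together with relaxation. Penalization by a distance goes back to Clarke [2], and exact penalties are central in [11]. Separation of variations is the scheme of [4]. Equation (4.3) below and the feasibility check in Lemma 4.2 are adapted from [7]. Our contribution is to combine these devices so that the remaining apparatus is unnecessary.

Section 2 proves two auxiliary lemmas. The theorem is stated in Section 3 and proved in Section 4. Section 5, which the proof does not need, gives an example where the intermediate penalized inequality says more than the theorem.

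## 2. Preliminaries

We write $d_K(a)$ for the distance from a point $a$ to a set $K$, and $\operatorname{co}K$ for the convex hull of $K$.

### 2.1. A separation lemma

**Lemma 2.1.** *Let $S$ be a nonempty compact metric space. Let $\mathcal A\subset C(S)$ be a nonempty convex set with $\max_S a\ge0$ for every $a\in\mathcal A$. Then there is a Borel probability measure $\nu$ on $S$ such that $\int_S a\,d\nu\ge0$ for every $a\in\mathcal A$.*

*Proof.* The set $\mathcal A$ misses the open convex cone $\mathcal N=\{a:\max_S a<0\}$. By the Hahn–Banach theorem, some nonzero $\ell\in C(S)^*$ satisfies $\sup_{\mathcal N}\ell\le\inf_{\mathcal A}\ell$. Since $\mathcal N$ is a cone, the supremum is $0$. Hence $\ell$ is a positive functional, and by the Riesz theorem $\ell/\ell(1)$ is the required measure. $\square$

### 2.2. Tracking a curve

Put $F(x)=\operatorname{co}f(x,U)$.

**Lemma 2.2.** *Suppose that $f$ is bounded and Lipschitz with constant $L$. Let $z:[0,1]\to\mathbb R^n$ be Lipschitz with $z(0)=x_0$, and let $\eta>0$. Then (1.3) has a solution, with a piecewise constant control, such that*

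$$\|x-z\|_\infty\le e^L\Big(\int_0^1 d_{F(z(t))}(\dot z(t))\,dt+2\eta\Big).$$

The integral exists because $(x,b)\mapsto d_{F(x)}(b)$ is Lipschitz.

*Proof.* Let $t_s=s/N$ for $s=0,\dots,N$. We construct $x$ one interval at a time, writing

$$\rho(t)=\big(|x(t)-z(t)|^2+\eta^2\big)^{1/2},\qquad r(t)=\frac{x(t)-z(t)}{\rho(t)}.$$

Once $x(t_s)$ is known, choose $\omega_s\in U$ minimizing $\langle r(t_s),f(z(t_s),\cdot)\rangle$ over $U$. Use this constant control on $[t_s,t_{s+1})$.

We have $|\dot x|\le\sup|f|$ and $|r|\le1$, and $r$ is a $(1/\eta)$-Lipschitz function of $x-z$. So the functions $t\mapsto\langle r(t),f(z(t),\omega)\rangle$ have a Lipschitz constant $C$ independent of $\omega\in U$ and of $N$. Take $N\ge 2C/\eta$. Then, for $t\in[t_s,t_{s+1})$,

$$\langle r(t),f(z(t),\omega_s)\rangle\le\langle r(t),b\rangle+\eta$$

for all $b\in f(z(t),U)$, and hence for all $b\in F(z(t))$. Therefore, almost everywhere on this interval,

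$$\dot\rho=\langle r,f(x,\omega_s)-f(z,\omega_s)\rangle+\langle r,f(z,\omega_s)-\dot z\rangle\le L\rho+d_{F(z)}(\dot z)+\eta .$$

Since $\rho(0)=\eta$ and $|x-z|\le\rho$, Gronwall's inequality gives the result. $\square$

## 3. Main result

The definitions in this section are those of [7]. Let $\Xi=W^{1,1}([0,1],\mathbb R^n)\times L^\infty([0,1],\mathbb R^m)$. A pair in $\Xi$ is *admissible* if it satisfies (1.2)–(1.4). An admissible pair $(\bar x,\bar u)$ is a *strong local minimizer* if $g_0(x(1))\ge g_0(\bar x(1))$ for all admissible $(x,u)$ with $\|x-\bar x\|_\infty$ sufficiently small.

### 3.1. First-order conditions

With $p$ a row vector, set

$$\mathcal H(x,u,p)=pf(x,u),\qquad l(x,\alpha)=\sum_{i=0}^k\alpha_ig_i(x).$$

The symbol $[t]$ means evaluation at $(\bar x(t),\bar u(t))$ or at $(\bar x(t),\bar u(t),p(t))$. Let $K_i^f=\{g_i\le0\}$ and $K_j=\{\Phi_j\le0\}$. The active indices and times are

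$$I_g=\{i\ge1:\bar x(1)\in\partial K_i^f\},\qquad \mathcal M_{j0}=\{t\in[0,1]:\bar x(t)\in\partial K_j\}.$$

Consider triples $(\alpha,p,\mu)$ in which $\alpha\in\mathbb R_+^{k+1}$, the function $p$ is right-continuous and of bounded variation, and $\mu_1,\dots,\mu_q$ are nonnegative Borel measures on $[0,1]$. Such a triple belongs to $M(\bar x,\bar u)$ if

$$\alpha_i=0\ \text{ for } i\notin I_g\cup\{0\},\qquad \operatorname{supp}\mu_j\subset\mathcal M_{j0},\qquad \sum_{i=0}^k\alpha_i+\sum_{j=1}^q\mu_j([0,1])=1, \tag{3.1}$$

$$-dp(t)=\mathcal H_x[t]\,dt+\sum_{j=1}^q\Phi_j'(\bar x(t))\,d\mu_j(t),\qquad p(1)=l_x(\bar x(1),\alpha), \tag{3.2}$$

$$\mathcal H[t]=\min_{\omega\in U}\mathcal H(\bar x(t),\omega,p(t))\quad\text{a.e. in }[0,1]. \tag{3.3}$$

Equation (3.2) is an identity of measures. As usual, an atom at $t=0$ affects only the auxiliary value $p(0-)$.

### 3.2. Second-order conditions

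**Critical cone.** For $\delta>0$ let

$$\mathcal M_{j\delta}=\{t\in[0,1]:\ \Phi_j(\bar x(t))\ge-\delta,\ d_{\partial K_j}(\bar x(t))\le\delta\}.$$

A pair $\xi=(y,u)\in\Xi$ belongs to $\mathcal C_0(\bar x,\bar u)$ if, for some $\delta,h_0>0$ and some $c\in L^1([0,1],\mathbb R_+)$,

$$\dot y(t)=f_x[t]y(t)+f_u[t]u(t)\ \text{ a.e.},\qquad y(0)=0, \tag{3.4}$$

$$g_i'(\bar x(1))y(1)\le0\quad\text{for } i\in I_g\cup\{0\}, \tag{3.5}$$

$$\Phi_j'(\bar x(t))y(t)\le0\quad\text{for } t\in\mathcal M_{j\delta},\ j=1,\dots,q, \tag{3.6}$$

$$d_U(\bar u(t)+hu(t))\le c(t)h^2\quad\text{a.e., for each } h\in[0,h_0]. \tag{3.7}$$

The definition in [7] also lists the inequality (3.6) on $\mathcal M_{j0}$ and the tangency of $u(t)$ to $U$. These follow from (3.6) and (3.7), so the cone is the same.

**Main theorem.** The second-order adjacent set to $U$ at $a\in U$ in the direction $b$ is

$$T_U^{\flat(2)}(a,b)=\{v\in\mathbb R^m:\ d_U(a+hb+h^2v)=o(h^2)\text{ as }h\to0+\}.$$

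Let $V^2(\bar u,u)$ be the set of measurable functions $v$ such that $v(t)\in T_U^{\flat(2)}(\bar u(t),u(t))$ a.e. and $f_u[\cdot]v(\cdot)$ is integrable. With $\inf\emptyset=+\infty$, define

$$\Upsilon(u(t),p(t))=\inf\big\{\mathcal H_u[t]v:\ v\in T_U^{\flat(2)}(\bar u(t),u(t))\big\},$$

$$\begin{aligned}\Omega(\xi,\alpha,p,\mu)={}&\frac12\langle l_{xx}(\bar x(1),\alpha)y(1),y(1)\rangle+\frac12\int_0^1\langle\mathcal H''[t]\xi(t),\xi(t)\rangle\,dt\\&+\frac12\sum_{j=1}^q\int_{[0,1]}\langle\Phi_j''(\bar x(t))y(t),y(t)\rangle\,d\mu_j(t),\end{aligned}$$

where $\mathcal H''$ is the Hessian in $(x,u)$.

**Theorem 3.1** (Frankowska and Osmolovskii [7, Theorem 3.3]). *Let $(\bar x,\bar u)$ be a strong local minimizer of (1.1)–(1.4). Let $\xi=(y,u)\in\mathcal C_0(\bar x,\bar u)$, and suppose that $V^2(\bar u,u)\ne\emptyset$. Then there is $(\alpha,p,\mu)\in M(\bar x,\bar u)$ such that $\Upsilon(u(\cdot),p(\cdot))$ is integrable and*

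$$\Omega(\xi,\alpha,p,\mu)+\int_0^1\Upsilon(u(t),p(t))\,dt\ge0. \tag{3.8}$$

**Remark 3.1.** The direction $\xi=0$ satisfies the hypotheses. So the theorem contains the minimum principle $M(\bar x,\bar u)\neq\emptyset$.

## 4. Proof of Theorem 3.1

Fix a strong local minimizer $(\bar x,\bar u)$ and a direction $\xi=(y,u)\in\mathcal C_0(\bar x,\bar u)$. The assumption $V^2(\bar u,u)\ne\emptyset$ is used only in Subsection 4.4.

Multiply $f$ by a smooth compactly supported function equal to $1$ near $\bar x([0,1])\times U$. This changes neither the solutions of (1.3) uniformly close to $\bar x$ nor the assertion to be proved. We may therefore assume that $f$ is bounded and Lipschitz. Let $L$ be a common Lipschitz constant for $f$ and for the restrictions of all $g_i,\Phi_j$ to the ball $|x|\le\|\bar x\|_\infty+1$. Put

$$\gamma=L^2e^L .$$

### 4.1. Penalized second-order variations

By continuity in $h$, it suffices to impose (3.7) for rational $h$, so its exceptional null set can be chosen independent of $h$. After changing $\bar u,u,c$ on a null set, we may assume that $u$ is bounded, and that $\bar u(t)\in U$ and (3.7) hold for every $t$. Define

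$$\kappa_h(t,v)=\frac{d_U(\bar u(t)+hu(t)+h^2v)}{h^2},\qquad \kappa(t,v)=\limsup_{h\to0+}\kappa_h(t,v).$$

Each $\kappa_h$ is measurable in $t$ and $1$-Lipschitz in $v$, and

$$0\le\kappa_h(t,v)\le c(t)+|v|\qquad(0<h\le h_0). \tag{4.1}$$

The upper limit may be taken over rational $h$, so $\kappa$ has the same three properties. By definition,

$$T_U^{\flat(2)}(\bar u(t),u(t))=\{v:\kappa(t,v)=0\}. \tag{4.2}$$

Let $\Pi=\mathbb R^m\times\mathbb R_+\times U$. A *variation* is a measurable map $\pi=(v,\lambda,\omega):[0,1]\to\Pi$ with finitely many values. Associate with it the solution $w_\pi$ of

$$\dot w=f_x[t]w+f_u[t]v+\tfrac12f''[t](\xi,\xi)+\lambda\big(f(\bar x,\omega)-f[t]\big),\qquad w(0)=0, \tag{4.3}$$

and the penalty $P_\pi=\int_0^1\kappa(t,v(t))\,dt$. Let $\mathcal W$ be the set of all finite convex combinations of the pairs $(w_\pi,P_\pi)$.

**Lemma 4.1.** *For every $(w,P)\in\mathcal W$ there are trajectories $x_h$ of (1.3) such that*

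$$\|x_h-(\bar x+hy+h^2w)\|_\infty\le Le^LPh^2+o(h^2)\qquad\text{as }h\to0+.$$

*Proof.* Write $(w,P)$ as a convex combination $\sum_s\theta_s(w_{\pi_s},P_{\pi_s})$, where $\pi_s=(v_s,\lambda_s,\omega_s)$. Put

$$z_h=\bar x+hy+h^2w,\qquad u_{sh}=\bar u+hu+h^2v_s .$$

The curve $z_h$ is Lipschitz and starts at $x_0$. All functions involved are bounded. Hence Taylor's formula and (3.4) give, uniformly for a.e. $t$,

$$f(z_h,u_{sh})=\dot{\bar x}+h\dot y+h^2\big(f_x[t]w+f_u[t]v_s+\tfrac12f''[t](\xi,\xi)\big)+o(h^2),$$

$$f(z_h,\omega_s)-f(z_h,u_{sh})=f(\bar x,\omega_s)-f[t]+O(h).$$

Add $h^2\lambda_s$ times the second line to the first, and average with the weights $\theta_s$. By (4.3),

$$\sum_s\theta_s\Big((1-h^2\lambda_s)f(z_h,u_{sh})+h^2\lambda_sf(z_h,\omega_s)\Big)=\dot z_h+o(h^2).$$

Let $h$ be so small that all $h^2\lambda_s\le1$. At a fixed $t$, replace each $u_{sh}(t)$ by a nearest point of $U$. The left side becomes a point of $F(z_h(t))$, and it moves by at most $L\sum_s\theta_sd_U(u_{sh}(t))$. Thus, uniformly for a.e. $t$,

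$$d_{F(z_h(t))}(\dot z_h(t))\le Lh^2\sum_s\theta_s\kappa_h(t,v_s(t))+o(h^2).$$

By (4.1) and Fatou's lemma, $\limsup_{h\to0+}\int_0^1\kappa_h(t,v_s(t))\,dt\le P_{\pi_s}$. So the integral of the left side is at most $LPh^2+o(h^2)$. Apply Lemma 2.2 to $z_h$ with $\eta=h^3$. $\square$

### 4.2. A consequence of optimality

Let $S$ be the disjoint union of the finite set $I_g\cup\{0\}$ and the sets $\{j\}\times\mathcal M_{j0}$, $j=1,\dots,q$. It is nonempty, compact and metrizable. For a $C^2$ function $\psi$ on $\mathbb R^n$, write

$$Q_\psi(w,t)=\psi'(\bar x(t))w(t)+\tfrac12\langle\psi''(\bar x(t))y(t),y(t)\rangle .$$

For $(w,P)\in\mathcal W$, define $a_{w,P}\in C(S)$ by

$$a_{w,P}(i)=Q_{g_i}(w,1)+\gamma P,\qquad a_{w,P}(j,t)=Q_{\Phi_j}(w,t)+\gamma P .$$

**Lemma 4.2.** *We have $\max_S a_{w,P}\ge0$ for every $(w,P)\in\mathcal W$.*

*Proof.* Take $x_h$ from Lemma 4.1. Then $x_h\to\bar x$ uniformly. If $\psi$ is any of the functions $g_i,\Phi_j$, its Lipschitz bound and Taylor's formula give, uniformly in $t$,

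$$\psi(x_h(t))\le\psi(\bar x(t))+h\,\psi'(\bar x(t))y(t)+h^2\big(Q_\psi(w,t)+\gamma P\big)+o(h^2). \tag{4.4}$$

Suppose that $a_{w,P}<-\varepsilon$ on $S$ for some $\varepsilon>0$. Both $\Phi_j(\bar x(\cdot))$ and $d_{\partial K_j}(\bar x(\cdot))$ vanish on $\mathcal M_{j0}$. By continuity, there is a relatively open set $O_j\subset[0,1]$ with $\mathcal M_{j0}\subset O_j\subset\mathcal M_{j\delta}$ on which $Q_{\Phi_j}(w,t)+\gamma P<-\varepsilon$. (Take $O_j=\emptyset$ if $\mathcal M_{j0}=\emptyset$.) By (3.5), (3.6) and (4.4), for all small $h$,

$$g_i(x_h(1))<g_i(\bar x(1))\quad(i\in I_g\cup\{0\}),\qquad \Phi_j(x_h(t))<\Phi_j(\bar x(t))\quad(t\in O_j).$$

The remaining constraints hold for small $h$ by uniform convergence. Indeed, $\bar x(1)\in\operatorname{Int}K_i^f$ for $i\notin I_g\cup\{0\}$, and $\bar x([0,1]\setminus O_j)$ is a compact subset of $\operatorname{Int}K_j$. So $x_h$ is admissible and has smaller cost than $\bar x$. This contradicts strong local minimality. $\square$

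### 4.3. Application of Lemma 2.1

**Proposition 4.3.** *Let $(\bar x,\bar u)$ be a strong local minimizer and let $\xi\in\mathcal C_0(\bar x,\bar u)$. Then there is $(\alpha,p,\mu)\in M(\bar x,\bar u)$ such that the function*

$$\Upsilon_\gamma(t)=\inf_{v\in\mathbb R^m}\big(\mathcal H_u[t]v+\gamma\kappa(t,v)\big)$$

*is integrable and*

$$\Omega(\xi,\alpha,p,\mu)+\int_0^1\Upsilon_\gamma(t)\,dt\ge0. \tag{4.5}$$

*Proof.* The map $(w,P)\mapsto a_{w,P}$ is affine, so the image of $\mathcal W$ is convex. By Lemmas 4.2 and 2.1, there is a probability measure $\nu$ on $S$ with $\int_S a_{w,P}\,d\nu\ge0$ for all $(w,P)\in\mathcal W$. Put $\alpha_i=\nu(\{i\})$ for $i\in I_g\cup\{0\}$ and $\alpha_i=0$ otherwise. Let $\mu_j$ be the restriction of $\nu$ to $\{j\}\times\mathcal M_{j0}$, viewed as a measure on $[0,1]$. Then (3.1) holds.

Let $X$ be the matrix solution of $\dot X=f_x[t]X$, $X(0)=I$, and set

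$$p(t)=\Big(l_x(\bar x(1),\alpha)X(1)+\sum_{j=1}^q\int_{(t,1]}\Phi_j'(\bar x(\tau))X(\tau)\,d\mu_j(\tau)\Big)X(t)^{-1}.$$

This function is right-continuous and of bounded variation, and the product rule gives (3.2). If $\dot w=f_x[t]w+b(t)$ with $b$ bounded and $w(0)=0$, then $w(\tau)=X(\tau)\int_0^\tau X(t)^{-1}b(t)\,dt$. By Fubini's theorem,

$$l_x(\bar x(1),\alpha)w(1)+\sum_{j=1}^q\int_{[0,1]}\Phi_j'(\bar x(\tau))w(\tau)\,d\mu_j(\tau)=\int_0^1p(t)b(t)\,dt .$$

Apply this identity to (4.3). The inequality $\int_S a_{w_\pi,P_\pi}\,d\nu\ge0$ becomes

$$\Omega(\xi,\alpha,p,\mu)+\int_0^1\Theta(t,\pi(t))\,dt\ge0\qquad\text{for every variation }\pi, \tag{4.6}$$

where

$$\Theta(t,v,\lambda,\omega)=\mathcal H_u[t]v+\gamma\kappa(t,v)+\lambda\big(\mathcal H(\bar x(t),\omega,p(t))-\mathcal H[t]\big).$$

We now minimize under the integral sign. This is an elementary case of the interchange rule [14, Theorem 14.60], and we prove it directly. The function $\Theta$ is integrable in $t$ and continuous on $\Pi$. Take a dense sequence of points $\pi^1,\pi^2,\dots$ in $\Pi$, and put

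$$\Theta_N(t)=\min_{s\le N}\Theta(t,\pi^s).$$

Choosing the first minimizing index at each $t$ defines a variation. So (4.6) gives $\int_0^1\Theta_N\,dt\ge-\Omega$. The functions $\Theta_N$ decrease to $\Theta_\infty(t)=\inf_\Pi\Theta(t,\cdot)$. By monotone convergence, $\Theta_\infty$ is integrable and $\int_0^1\Theta_\infty\,dt\ge-\Omega$.

If the equality in (3.3) fails at $t$, then some $\omega\in U$ makes the coefficient of $\lambda$ negative, and $\Theta_\infty(t)=-\infty$. This can happen only on a null set. Hence (3.3) holds and $(\alpha,p,\mu)\in M(\bar x,\bar u)$. At every other $t$ the best choice is $\lambda=0$, so $\Theta_\infty(t)=\Upsilon_\gamma(t)$. This proves (4.5). $\square$

### 4.4. End of the proof

Take the multipliers of Proposition 4.3 and any $v_0\in V^2(\bar u,u)$. By (4.2),

$$\Upsilon_\gamma(t)\le\Upsilon(u(t),p(t))\le p(t)f_u[t]v_0(t)\quad\text{a.e.}$$

Both outer functions are integrable, the right one because $p$ is bounded. Once $\Upsilon$ is known to be measurable, it is therefore integrable, and (3.8) follows from (4.5).

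Measurability follows from the formula

$$\Upsilon(u(t),p(t))=\inf_{R\in\mathbb N}\ \sup_{N\in\mathbb N}\ \min_{|v|\le R}\big(\mathcal H_u[t]v+N\kappa(t,v)\big),$$

since the minimum equals an infimum over rational $v$. To verify the formula, fix $t$ and $R$ and call the supremum $\beta$. Clearly

$$\beta\le\inf\{\mathcal H_u[t]v:\ |v|\le R,\ \kappa(t,v)=0\}.$$

If $\beta=+\infty$, this is an equality. If $\beta$ is finite, minimizers $v_N$ satisfy $\kappa(t,v_N)\to0$ and $\mathcal H_u[t]v_N\le\beta$, and any cluster point of $(v_N)$ again shows equality. Taking the infimum over $R$ and using (4.2) gives the formula. This proves Theorem 3.1. $\square$

## 5. A special case of $U$

Proposition 4.3 does not require $V^2(\bar u,u)\ne\emptyset$, and it can exclude a process which Theorem 3.1 does not. For a positive integer $\sigma$, let

$$U=\{0\}\cup\{\sigma/s:\ s=\sigma,\sigma+1,\dots\}\subset[0,1].$$

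Minimize $-x(1)^2$ subject to $\dot x=u\in U$ and $x(0)=0$, with no other constraints. At $(\bar x,\bar u)=(0,0)$ the minimum principle holds, with the unique multipliers $\alpha_0=1$, $p=0$.

The gap between consecutive positive points of $U$ is their product divided by $\sigma$. Hence $\limsup_{a\to0+}d_U(a)/a^2=1/(2\sigma)$. Every direction in $\mathcal C_0(\bar x,\bar u)$ has $u\ge0$ a.e., and wherever $u(t)>0$,

$$\kappa(t,v)=\frac{u(t)^2}{2\sigma}>0\qquad\text{for all }v .$$

Thus $V^2(\bar u,u)$ is empty unless $\xi=0$, and Theorem 3.1 gives no contradiction.

The direction $u(t)=1$, $y(t)=t$ belongs to $\mathcal C_0(\bar x,\bar u)$, and for it (4.5) reads $-1+\gamma/(2\sigma)\ge0$. One cutoff of $f$, and hence one constant $\gamma$, serves for all $U\subset[0,1]$. For $\sigma>\gamma/2$, Proposition 4.3 therefore shows that $(0,0)$ is not a strong local minimizer.

## REFERENCES

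[1] E.R. Avakov and G.G. Magaril-Il'yaev, *Controllability and necessary second-order optimality conditions in optimal control problems*, arXiv:1709.00683, 2017.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] L. Deng and X. Zhang, *Second order necessary conditions for endpoints-constrained optimal control problems on Riemannian manifolds*, arXiv:2007.05178, 2020.

[4] A.Ya. Dubovitskii and A.A. Milyutin, *Extremum problems in the presence of restrictions*, USSR Comput. Math. and Math. Phys., **5** (1965), pp. 1–80.

[5] A.F. Filippov, *Classical solutions of differential equations with multi-valued right-hand side*, SIAM J. Control, **5** (1967), pp. 609–621.

[6] H. Frankowska, D. Hoehener and D. Tonon, *A second-order maximum principle in optimal control under state constraints*, Serdica Math. J., **39** (2013), pp. 233–270.

[7] H. Frankowska and N.P. Osmolovskii, *Strong local minimizers in optimal control problems with state constraints: second-order necessary conditions*, SIAM J. Control Optim., **56** (2018), pp. 2353–2376.

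[8] H. Frankowska and N.P. Osmolovskii, *Second-order necessary conditions for a strong local minimum in a control problem with general control constraints*, Appl. Math. Optim., doi:10.1007/s00245-017-9461-x.

[9] R.V. Gamkrelidze, *Optimal processes with bounded phase coordinates*, Izv. Akad. Nauk SSSR Ser. Mat., **24** (1960), pp. 315–356.

[10] D. Hoehener, *Variational approach to second-order optimality conditions for control problems with pure state constraints*, SIAM J. Control Optim., **50** (2012), pp. 1139–1173.

[11] A.D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647, 2019.

[12] N.N. Krasovskii and A.I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.

[13] Z. Páles and V. Zeidan, *First- and second-order optimality conditions for a strong local minimum in control problems with pure state constraints*, Nonlinear Anal., **67** (2007), pp. 2506–2526.

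[14] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
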